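# Covariance Matching: a Sharp Identifiability Threshold and Training without a Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

A forward operator $A$ can be fitted to $K$ pairs of covariances by solving $B\Sigma_kB^T=R_k$ for $B=\Pi A^\dagger\in\mathbb R^{P\times C}$. For $P<C$, a recent theorem determines $B$ up to $2^P$ sign flips when the whitened covariances commute and satisfy a vertex condition. It also confines warm-started gradient flow near one solution. We strengthen both halves. Generic covariances determine $B$ up to one global sign exactly when $K>2C/(P+1)$, and a corresponding threshold holds for lagged covariances. For commuting covariances, we replace the vertex condition by a necessary and sufficient one. For Gaussian covariance fluctuations, we prove that $O(C/P)$ pairs make a reweighted matching loss free of spurious local minima, so that gradient flow recovers $\pm B$ from almost every starting point. This number of pairs is optimal up to an absolute constant. Finally, a baseline $A_0$ selects the correct signs whenever it is within $\sigma_{\min}(A_0)$ of the true operator, and this radius is sharp.

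## 1 Introduction

Two instruments may record the same hidden source without their samples being aligned. EEG and fMRI are an example. Their covariances can still be compared, one pair for each experimental condition or time lag. How many pairs determine the linear map between the two recordings, and can gradient descent find it?

We work in the model of Anonymous (2026), cited below as [CM]. A source $x\in\mathbb R^N$ is observed as $Ax\in\mathbb R^C$ and as $\Pi x\in\mathbb R^P$. The aggregator $\Pi$ is known, and $A$ is an unknown correction of a baseline $A_0$. The covariances $\Sigma_k$ of the first modality are matched to the references $R_k$ of the second through

$$B\Sigma_kB^T=R_k\quad(k=0,\dots,K-1),\qquad B=\Pi A^\dagger. \tag{1}$$

The main result of [CM] combines its Propositions 3, 4 and 7 with its Corollary 10. For $P<C$ it assumes that both whitened families are simultaneously diagonal and that a vertex condition holds. It concludes that (1) has $2^P$ solutions, related by sign flips. Under further conditions on the Hessian, the warm start and the loss, gradient flow remains in a ball around one solution. Convergence is not asserted.

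We improve this result in three ways.

**(I)** *Exact identifiability.* Diagonalisability is unnecessary. Generic data leave only $\pm B$ precisely when (1) has more scalar equations than unknowns (Theorem 1). In the diagonal setting we determine exactly when the conclusion of [CM] holds (Theorem 2).

**(II)** *Global convergence.* With $O(C/P)$ random pairs and suitable weights, the loss has no spurious local minima anywhere in $\mathbb R^{P\times C}$ (Theorem 3).

**(III)** *The role of the baseline.* We find the sharp radii within which $A_0$ determines the signs (Proposition 4). We also prove local convergence, with rates, of gradient flow on $A$ (Corollary 5).

## 2 Related work

For square $B$, system (1) is well understood. Its diagonal case is second-order source separation (Belouchrani et al., 1997; Aissa El Bey et al., 2008), and Ivanyos & Qiao (2019) solve the general congruence problem in randomised polynomial time. When $B$ is invertible, whitening turns the equations into linear ones. This fails for $P<C$, where the closest result is Proposition 3 of [CM]. Theorem 2 contains that case and proves a converse.

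For $P=1$, system (1) is generalised phase retrieval. Huang et al. (2021) show that $C+1$ generic quadratic forms determine almost every vector up to sign. Theorem 1 gives the threshold for every $P$. The additional difficulty is that a competing solution can agree with the true one on a subspace, which makes the equations dependent. Our converse is a direct application of the degree theorem that Xu (2026) uses for complex phase retrieval.

Absence of spurious minima is known for matrix sensing under restricted isometry (Bhojanapalli et al., 2016; Ge et al., 2017) and for phase retrieval (Sun et al., 2018). McRae (2026) studies landscapes beyond restricted isometry, with applications to rank-one measurements. From this literature we take the idea of testing the Hessian in the plane spanned by a critical point and the truth. Our base covariance controls spikes much as the regulariser of Ge et al. (2016) does in matrix completion.

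Restricted isometry itself fails for symmetric pairs whenever $P\ge2$ and $K<C$. Indeed, if $w$ is orthogonal to every $\Sigma_kv$, the two matrices $e_1v^T\pm e_2w^T$ produce the same data. Recovering the rows separately by phase retrieval needs order $C$ pairs, so Theorem 3 saves a factor of order $P$. Its moment estimate uses the pairing method for Gaussian tensor sums and partial transposes (Haagerup & Thorbjørnsen, 1999; Aubrun, 2012).

## 3 Setup and notation

| Symbol | Meaning |
|---|---|
| $A_0,\ \sigma_0$ | baseline of full row rank, and its least singular value |
| $B(A)$ | $\Pi A^\dagger$, for $A$ of full row rank |
| $(\Sigma_k,R_k)$ | covariance pairs, $k=0,\dots,m$, with $K=m+1$ |
| $\mathcal L(B)$ | $\sum_k w_k\lVert B\Sigma_kB^T-R_k\rVert^2$, with $w_k>0$ |
| $\mathcal S_K$ | the matching set, that is, the solutions of (1) |
| $L_B$ | the differential $\Delta\mapsto(\Delta\Sigma_kB^T+B\Sigma_k\Delta^T)_k$ |

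Unmarked norms and inner products of matrices, and of tuples of matrices, are Frobenius. The letter $c$ denotes a positive constant that may change between occurrences. It is absolute in Appendix B and may depend on the data elsewhere.

The base pair $(\Sigma_0,R_0)$ is positive definite. As in the identifiability results of [CM], the references are attainable: $R_k=B_\star\Sigma_kB_\star^T$ for some $B_\star$. Thus $\operatorname{rank}B_\star=P\le C$.

A *symmetric* pair supplies $P(P+1)/2$ scalar equations. A *lagged* pair consists of general square matrices and supplies $P^2$. Let $n$ be the total number of equations.

Fix $\Psi$ with $\Psi R_0\Psi^T=I$. The *row sign flips* of $B$ are the matrices $\Psi^{-1}D\Psi B$, where $D$ is diagonal with entries $\pm1$.

## 4 Analysis

### 4.1 The matching set in $B$-space

**Theorem 1.** *Let $P<C$.*

1. *If $n>PC$, then for every $B_\star$ of rank $P$ and all $(\Sigma_k)$ outside a proper algebraic subset, $\mathcal S_K=\{\pm B_\star\}$ and $L_{B_\star}$ is injective.*
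2. *If $n\le PC$, then for every $(\Sigma_k)$ and almost every $B_\star$, the set $\mathcal S_K$ is strictly larger than $\{\pm B_\star\}$.*

*In particular, for symmetric pairs the exact generic threshold is*

$$K=\Big\lfloor\frac{2C}{P+1}\Big\rfloor+1 .$$

*Sketch.* Classify a competing solution by the largest subspace on which it agrees with $B_\star$ up to a change of basis. Each class has fewer parameters than the number of conditions it imposes on the data. The full proof is in Appendix A. □

At the dimensions $C=64$, $P=49$ used in [CM], three generic pairs suffice and two do not.

Commuting data are not generic, and they have their own criterion. By the *diagonal setting* we mean that the pairs are symmetric, that $\Psi$ and an orthogonal $\Omega$ can be chosen with

$$\Psi R_k\Psi^T=\operatorname{diag}(\rho_{1k},\dots,\rho_{Pk}),\qquad \Omega^T\Sigma_0^{-1/2}\Sigma_k\Sigma_0^{-1/2}\Omega=\operatorname{diag}(\gamma_{1k},\dots,\gamma_{Ck}),$$

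and that the profiles $\rho_i=(\rho_{ik})_k$ are distinct. Put $\gamma_j=(\gamma_{jk})_k$.

**Theorem 2.** *In the diagonal setting, $\mathcal S_K$ consists exactly of the $2^P$ row sign flips of $B_\star$ if and only if the channels can be renumbered so that*

$$\rho_i=\gamma_i\notin\operatorname{conv}\{\gamma_{P+1},\dots,\gamma_C\}\qquad(i=1,\dots,P). \tag{2}$$

*In that case $\operatorname{dist}(B,\mathcal S_K)\le c\,\mathcal L(B)^{1/4}$ for all $B$. The exponent cannot be increased when $P<C$.*

The proof is in Appendix A. The condition in [CM] requires each $\rho_i$ to be a vertex of the hull of *all* the $\gamma_j$, attained by only one index. This implies (2). For $K=2$ the profiles are collinear, so the vertex condition forces $P\le2$, whereas (2) allows every $P$.

### 4.2 The loss landscape

Suppose that the conditions perturb the base covariance at random:

$$\Sigma_k=\Sigma_0^{1/2}(I+\beta G_k)\Sigma_0^{1/2},\qquad G_k=(g_k+g_k^T)/\sqrt2\qquad(k=1,\dots,m). \tag{3}$$

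The $g_k$ are independent $C\times C$ matrices of independent $N(0,1)$ entries, and $B_\star$ is fixed. The scale $\beta>0$ is arbitrary. In particular, it may be small enough to make every $\Sigma_k$ positive definite.

Put $X=\Psi B\Sigma_0^{1/2}$ and $E=\Psi B_\star\Sigma_0^{1/2}$, so that $EE^T=I$. The observed contrasts are

$$\bar R_k=\beta^{-1}\Psi(R_k-R_0)\Psi^T=EG_kE^T.$$

We apply the matching loss to these whitened, centred pairs:

$$f_\lambda(X)=\lambda\|XX^T-I\|^2+\frac1{mP}\sum_{k=1}^m\|XG_kX^T-\bar R_k\|^2. \tag{4}$$

**Theorem 3.** *There are absolute constants $\lambda_0,\eta>0$ with the following property. Let $1\le P\le C$, $0<\lambda\le\lambda_0$ and $m\ge\lambda^{-6}C/P$. With probability at least $1-4\exp(-\lambda^3\sqrt{mP})$:*

1. *At every critical point of $f_\lambda$ other than $\pm E$, the Hessian has a negative eigenvalue. Gradient flow converges to $E$ or $-E$ from almost every initial point.*
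2. *If $\|X_0-E\|\le\eta\sqrt P$, then gradient flow satisfies $\|X_t-E\|\le e^{-3t/4}\|X_0-E\|$. Up to sign, the top eigenvector of $X\mapsto\sum_k\bar R_kXG_k$, scaled to norm $\sqrt P$, is such an $X_0$.*

*Sketch.* At a critical point, the first-order equations remove the cubic and quartic terms from the Hessian test. The remaining quadratic forms concentrate. Together with a lower bound on the quartic term, they force a second-order critical point close to $\pm E$. A truncation of singular values then shows that $\pm E$ are the only critical points there. The full proof is in Appendix B. □

With $\lambda=\lambda_0$ the theorem uses $O(C/P)$ pairs, which is the optimal order by Theorem 1. The radius $\eta\sqrt P$ is a fixed fraction of the distance between the two solutions.

Some upper bound on $\lambda$ is necessary. Take $P=C$ even, so that $\det E=\det(-E)$. Singular matrices have $f_\lambda\ge\lambda$, while the loss of an orthogonal matrix of determinant $-\det E$ does not depend on $\lambda$. For large $\lambda$, the matrices with that sign of determinant therefore contain a spurious local minimum.

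### 4.3 Signs and gradient flow near $A_0$

Let $A_\star$ be the true operator, of full row rank, with $B_\star=B(A_\star)$. We use the condition by which [CM, Appendix A.3] ensures attainability:

$$\operatorname{row}(\Pi)\subseteq\operatorname{row}(A_\star). \tag{5}$$

**Proposition 4.** *Assume (5), and suppose that every element of $\mathcal S_K$ is a row sign flip of $B_\star$.*

1. *Let $\|A_\star-A_0\|_{\rm op}<\sigma_0$. Then $B_\star$ is the only $B\in\mathcal S_K$ for which each row of $\Psi B$ has positive inner product with the same row of $\Psi B(A_0)$. Moreover,*
$$\widehat A=A_0+B_\star^\dagger\big(B(A_0)-B_\star\big)A_0$$
*satisfies $B(\widehat A)=B_\star$. The rank and operator norm of $\widehat A-A_0$ are at most those of $A_\star-A_0$.*
2. *If $\|A_\star-A_0\|_{\rm op}$ and $\|A-A_0\|_{\rm op}$ are both less than $\frac{\sqrt3}2\sigma_0$, and $B(A)\in\mathcal S_K$, then $B(A)=B_\star$.*

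*Neither radius can be increased.*

For comparison, condition (15) of [CM] requires a correction of rank $r$ to have norm below $\sigma_0^2\delta_B/(16\sqrt r\,\|\Pi\|_{\rm op})$, where $\delta_B$ is its separation bound. The radii above involve only $\sigma_0$.

**Corollary 5.**

1. *Assume (5), the event of Theorem 3, and $\|A_\star-A_0\|_{\rm op}<\sigma_0/\sqrt2$. Regard (4) as a function of $A$. Every critical point with positive semidefinite Hessian and $\|A-A_0\|_{\rm op}<\sigma_0/\sqrt2$ satisfies $B(A)=B_\star$.*
2. *Suppose that $L_{B_\star}$ is injective, or that (2) holds in the diagonal setting. For $A_0$ close enough to $A_\star$, gradient flow of $A\mapsto\mathcal L(B(A))$ from $A_0$ converges. The error $\|B(A_t)-B_\star\|$ is $O(e^{-t/c})$ in the first case and $O(t^{-1/2})$ in the second.*

Both results are proved in Appendix C.

**Main result.** For $P<C$, generic symmetric pairs determine $B$ up to a single sign exactly when $K>2C/(P+1)$. Under (3), a constant multiple of this number lets gradient flow on (4) find $\pm B_\star$ without a warm start. Under (5), any baseline within $\sigma_0$ of $A_\star$ then supplies the sign and a low-rank correction realising $B_\star$.

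## 5 Discussion

**Regime scope.** Theorem 1 treats generic data, and Theorem 2 treats the commuting data of [CM]. Theorem 3 concerns the Gaussian model (3) and the weights in (4), and its constants are not optimised. All results assume exactly attainable references.

**Other limitations.** The identified object is $B$. For $P<C$ the loss cannot identify $A$, because $B((I+Z)A)=B(A)$ whenever $B(A)Z=0$ and $I+Z$ is invertible. Our flows run on $X$ or on $A$, and the neighbourhood in Corollary 5(2) is not explicit. We do not prove convergence for the factorisation $A=A_0+UV^T$, although Proposition 4(2) applies to any exact fit that it finds within the stated radius.

## A Proofs for §4.1: the matching set

For $T\in GL_u(\mathbb C)$, let $e(T)$ and $e'(T)$ be the ranks of $S\mapsto TST^T-S$ on symmetric and on skew-symmetric matrices respectively.

**Lemma 6.** *The set $\{T:e(T)=e\}$ has dimension at most $2e$.*

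*Proof.* Let $a_j(\zeta)$ count the Jordan blocks of $T$ with eigenvalue $\zeta$ and size at least $j$. The centraliser of $T$ has dimension $z=\sum_{\zeta,j}a_j(\zeta)^2$. By the same formula for intertwiners, the solutions of $TS=ST^{-T}$ form a space of dimension $\sum_{\zeta,j}a_j(\zeta)a_j(\zeta^{-1})$. This is at most $z$ by Cauchy–Schwarz, so

$$u^2-z\le e+e'. \tag{6}$$

Let $h$ be the number of distinct eigenvalues other than $\pm1$. Decompose $S$ along the Jordan blocks. Off-diagonal blocks contribute equally to $e$ and $e'$. A diagonal block of size $j$ with eigenvalue other than $\pm1$ has no kernel, so it contributes $j$ to $e-e'$. With eigenvalue $\pm1$, its symmetric and skew kernels have total dimension $j$, so it contributes at least $0$. Thus $h\le e-e'$.

Divide $GL_u$ into finitely many families by fixing the Jordan structure and letting the $h$ other eigenvalues vary. The family containing $T$ has dimension at most $u^2-z+h\le2e(T)$. □

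### Proof of Theorem 1

**Step 1: conditions imposed by a competitor.** Work over $\mathbb C$. Split each of the $b$ lagged matrices into its symmetric and skew parts. The data then consist of $K$ symmetric and $b$ skew matrices, and

$$n/P=K(P+1)/2+b(P-1)/2.$$

Fix $B\ne\pm B_\star$. Let $W\subseteq\mathbb C^P$ be the largest subspace with $B^TW=B_\star^TW$. It exists because such subspaces are closed under sums. Put $u=\dim W$. Since $B_\star^T$ is injective, $B^T|_W=B_\star^TT$ for a unique $T\in GL(W)$. Write $e=e(T)$ and $e'=e'(T)$.

The linear map $\Sigma\mapsto B\Sigma B^T-B_\star\Sigma B_\star^T$ has transpose $S\mapsto B^TSB-B_\star^TSB_\star$. If a symmetric or skew $S$ lies in the kernel of the transpose, then

$$B_\star^T\operatorname{ran}S=\operatorname{ran}(B_\star^TSB_\star)\subseteq B^T\operatorname{ran}S.$$

Comparing dimensions gives equality, so $\operatorname{ran}S\subseteq W$. The kernel therefore consists of the symmetric, respectively skew, tensors on $W$ fixed by $T$. Hence the data for which $B$ is a solution form a linear space of codimension

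$$K\Big[\tbinom{P+1}2-\tbinom{u+1}2+e\Big]+b\Big[\tbinom P2-\tbinom u2+e'\Big]=(P-u)\Big(\frac nP+\frac{(K+b)u}2\Big)+Ke+be'. \tag{7}$$

**Step 2: counting competitors.** The matrix $B$ is specified by $W$, by $T$, and by $B^T$ on a complement of $W$. By Lemma 6, the constructible set of competitors with given $(u,e,e')$ has dimension at most

$$(P-u)(C+u)+2e. \tag{8}$$

Assume $n>PC$. Since $P<C$, either $K\ge3$, or $K=2$ and $b=1$. If $u<P$, then (8) is strictly smaller than (7).

If $u=P$, then $T\ne\pm I$, so $e\ge1$. Again (8) is strictly smaller than (7), unless $K=2$ and $e'=0$. In that remaining case:

- For $P\ge3$, the map $T$ preserves every plane and hence every line. It is then scalar, and $e'=0$ gives $T=\pm I$, which is excluded.
- For $P=2$, the map $T$ is a non-scalar element of $SL_2$. These form a set of dimension $3$, while (6) gives $Ke\ge4$.
- For $P=1$, the dimension is $1$ and $Ke=2$.

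Thus the pairs (competitor, data) form a set of dimension less than that of the data space. Their projection lies in a proper complex algebraic subset, whose real points form a proper real algebraic subset. This proves uniqueness.

**Step 3: the differential.** Suppose that $L_B$ were non-injective for all real $B$ and all data. For each choice of data, the constant rank theorem would give a positive-dimensional fibre through almost every $B$. By Fubini's theorem, this contradicts Step 2.

So $L_B$ is injective for some data and some $B$, which by openness may be taken of rank $P$. A substitution $(B,\Sigma_k)\mapsto(Bg,g^{-1}\Sigma_kg^{-T})$ moves this $B$ to $B_\star$. Some maximal minor of $L_{B_\star}$ is therefore a nonzero polynomial in the data. This completes part 1.

**Step 4: the converse.** Xu (2026, Theorem 2.6) proves the following. For an analytic map from a compact connected analytic $d$-manifold without boundary to $\mathbb R^d$, with $d\ge1$, the points whose fibre is a singleton form a null set.

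Apply this on $\mathbb{RP}^{PC-1}$ to

$$[B]\mapsto(B\Sigma_kB^T)_k\big/\operatorname{tr}(B\Sigma_0B^T).$$

The values lie in an affine space of dimension $n-1\le PC-1$. So almost every $[B_\star]$ shares its image with some $[B]\ne[B_\star]$, and a scalar multiple of $B$ solves (1). □

### Proof of Theorem 2

Put $X=\Psi B\Sigma_0^{1/2}\Omega$. The equations become $X\operatorname{diag}(\gamma_{\cdot k})X^T=\operatorname{diag}(\rho_{\cdot k})$, and the one with $k=0$ is $XX^T=I$.

**Necessity.** Negating column $j$ of a solution gives another solution, which by assumption is a row sign flip. If $X_{ij}\ne0$, that flip negates row $i$, so the other entries of row $i$ vanish. Hence the rows are distinct signed coordinate vectors. After renumbering, $X=[D,0]$ and $\rho_i=\gamma_i$.

If $\gamma_i=\sum_{j>P}t_j\gamma_j$ were a convex combination, replacing row $i$ by $\sum_{j>P}\sqrt{t_j}\,e_j^T$ would give a further solution. This proves (2).

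**Sufficiency and the error bound.** Assume (2). All matrices $[D,0]$ are solutions. Let $\varepsilon$ be the norm of the whitened residuals at $X$, so that $\varepsilon\le c\mathcal L^{1/2}$. It suffices to prove

$$\min_D\|X-[D,0]\|^2\le c\varepsilon .$$

For $\varepsilon\ge1/2$ this follows from $\|X\|^2\le P+\sqrt P\varepsilon$. Otherwise $(XX^T)^{-1/2}X$ is within $\varepsilon$ of $X$ and has residual at most $c\varepsilon$. So we may assume $XX^T=I$.

The numbers $p_{ij}=X_{ij}^2$ then have row sums $1$ and column sums at most $1$. The diagonal equations give $\|\sum_jp_{ij}\gamma_j-\gamma_i\|\le\varepsilon$. We use a majorisation argument with the convex function

$$\phi(y)=\operatorname{dist}\big(y,\operatorname{conv}\{\gamma_j:j>P\}\big)^2+\delta\|y\|^2,$$

omitting the first term if $P=C$. By (2), for small $\delta>0$ the $P$ largest values of $\phi(\gamma_j)$ are those with $j\le P$. Consequently

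$$\sum_{i,j}p_{ij}\phi(\gamma_j)\le\sum_{i\le P}\phi(\gamma_i).$$

Strong convexity gives

$$\phi(\gamma_j)\ge\phi(\gamma_i)+\langle\nabla\phi(\gamma_i),\gamma_j-\gamma_i\rangle+\delta\|\gamma_j-\gamma_i\|^2.$$

Multiplying by $p_{ij}$ and summing yields $\sum_{i,j}p_{ij}\|\gamma_j-\gamma_i\|^2\le c\varepsilon$. For $i\le P$ and $j\ne i$ we have $\gamma_j\ne\gamma_i$, so $\sum_i(1-p_{ii})\le c\varepsilon$. The squared distance from row $i$ to $\{\pm e_i^T\}$ is $2(1-|X_{ii}|)\le2(1-p_{ii})$, which proves the bound.

For $P<C$, the matrix $[I,0]+te_1e_C^T$ is at distance $|t|$ from the solutions and has loss $O(t^4)$. So the exponent is optimal. □

## B Proofs for §4.2: the loss landscape

Put $s=\sqrt{mP}$, $\theta=\lambda^3$ and $H_k=EG_k$. The hypothesis on $m$ reads $\theta^2s^2\ge C$. We take $\lambda_0$ small throughout. Standard Gaussian norm bounds, volumetric nets, the Hanson–Wright inequality and the Davis–Kahan theorem are used as in Vershynin (2018).

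### B.1 Concentration

**Lemma 7.** *Let $P\le C\le mP$, and let $p\ge\sqrt{PC}$ be an integer. Let $g_k\in\mathbb R^{a\times b}$ and $g_k'\in\mathbb R^{a'\times b'}$ be independent standard Gaussian matrices, with $\{a,a'\}=\{b,b'\}=\{P,C\}$. Then $Z=\sum_{k=1}^m g_k\otimes g_k'$ satisfies*

$$\big(\mathbb E\|Z\|_{\rm op}^{2p}\big)^{1/2p}\le cp\sqrt m .$$

*Proof.* Let $\#$ count the blocks of a partition, and let $\vee$ denote the join. Fix the pairings $\pi_1=\{2,3\}\cdots\{2p,1\}$ and $\pi_2=\{1,2\}\cdots\{2p-1,2p\}$. For a pairing $\pi$ of $\{1,\dots,2p\}$, put $x_\pi=\#(\pi\vee\pi_1)$ and $y_\pi=\#(\pi\vee\pi_2)$. Wick's formula gives

$$\mathbb E\operatorname{tr}(ZZ^T)^p=\sum_{\pi,\pi'}m^{\#(\pi\vee\pi')}a^{x_\pi}b^{y_\pi}(a')^{x_{\pi'}}(b')^{y_{\pi'}}.$$

Let $d=p-\#(\pi\vee\pi')$. The partition $\pi\vee\pi'$ is obtained from either pairing by $d$ mergers. Hence $x_\pi-d\le\#(\pi\vee\pi'\vee\pi_1)\le x_{\pi'}$, and by symmetry $|x_\pi-x_{\pi'}|\le d$. It follows that

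$$a^{x_\pi}(a')^{x_{\pi'}}\le(PC)^{(x_\pi+x_{\pi'})/2}(C/P)^{d/2}\le p^{x_\pi+x_{\pi'}}m^{d/2}.$$

The same bound holds for $b$, $b'$ and $y$. With $g$ a standard Gaussian $p\times p$ matrix, we obtain

$$\mathbb E\operatorname{tr}(ZZ^T)^p\le m^p\Big(\sum_\pi p^{x_\pi+y_\pi}\Big)^2=m^p\big(\mathbb E\operatorname{tr}(gg^T)^p\big)^2\le m^pp^2(cp)^{2p}.\qquad\square$$

Define three linear maps on $\mathbb R^{P\times C}$:

$$\mathcal T_1X=\sum_k\bar R_kXG_k,\qquad\mathcal T_2X=\sum_kH_kX^TH_k,\qquad\mathcal T_3X=X\sum_kH_k^TH_k.$$

The identity $\mathbb E[G_kMG_k]=(\operatorname{tr}M)I+M^T$ gives their means:

$$\begin{aligned}
\mathbb E\mathcal T_1X&=m\big(\langle X,E\rangle E+EX^TE\big),\\
\mathbb E\mathcal T_2X&=m\big(\langle X,E\rangle E+X\big),\\
\mathbb E\mathcal T_3X&=m\big(PX+XE^TE\big).
\end{aligned}$$

**Lemma 8.** *With probability at least $1-4e^{-\theta s}$, both of the following hold.*

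*(a) $\|\mathcal T_i-\mathbb E\mathcal T_i\|_{\rm op}\le c\theta s^2$ for $i=1,2,3$.*

*(b) For all positive semidefinite $M,M'$ of rank at most $P$,*

$$\Big|\frac1{s^2}\sum_k\operatorname{tr}(MG_kM'G_k)-\frac{\operatorname{tr}M\operatorname{tr}M'+\operatorname{tr}(MM')}P\Big|\le c\theta\big(\|M\|_{\rm op}\operatorname{tr}M'+\|M'\|_{\rm op}\operatorname{tr}M\big).$$

*Proof.* (a) Each $\mathcal T_i$ has the form $\mathcal Q(G,G)$ with $\mathcal Q$ bilinear. Let $G'$ be an independent copy of $G=(G_k)$. By Jensen's inequality, the $L^{2p}$ norm of $\mathcal T_i-\mathbb E\mathcal T_i$ is at most that of $\mathcal Q(G,G)-\mathcal Q(G',G')$. Rotating $(G,G')$ by $45^\circ$ shows that this difference has the law of $\mathcal Q(G,G')+\mathcal Q(G',G)$.

Expand $G_k=(g_k+g_k^T)/\sqrt2$, and likewise $G_k'$. For $i=1,2$, this writes $\mathcal Q(G,G')$ as a combination of four sums covered by Lemma 7. The factors have sizes $P\times P$ and $C\times C$ when $i=1$, and $P\times C$ and $C\times P$ when $i=2$. Take $p=\lceil\theta P\sqrt m\rceil$.

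For $i=3$, sum over the $mP$ rows of the $H_k$. Apply Lemma 7 with $(P,m)$ replaced by $(1,mP)$ and with $p=\lceil\theta s\rceil$.

In each case $p\ge\theta s$ and the moment bound is $c\theta s^2$. Markov's inequality gives total failure probability at most $3e^{-2\theta s}$.

(b) Let $\Phi(M,M')$ be the centred bilinear form inside the absolute value. For $1\le j\le P$, let $\mathcal B_j$ be the set of symmetric matrices of rank at most $j$ and operator norm at most $1$.

For fixed $M,M'\in\mathcal B_j$, the variable $s^2\Phi(M,M')$ is a centred Gaussian quadratic form. Its matrix has operator norm at most $2$ and Frobenius norm at most $2j\sqrt m$. By Hanson–Wright, $s^2|\Phi|\le c(j\sqrt{mt}+t)$ with probability at least $1-2e^{-t}$.

Each element of $\mathcal B_j$ is a product $YY'^T$ of two $C\times j$ contractions. Hence $\mathcal B_j$ contains a $1/8$-net in operator norm of size at most $e^{cCj}$. The difference between a point and its approximant is a sum of two elements of $\frac18\mathcal B_j$. So the supremum of $|\Phi|$ on $\mathcal B_j^2$ is at most twice its maximum on pairs from the net.

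Take $t$ to be a large constant times $j\theta^2s^2$, and apply a union bound over the nets and over $j$. Except with probability $e^{-\theta^2s^2}\le e^{-\theta s}$, we have $|\Phi|\le c\theta j$ on $\mathcal B_j^2$ for all $j$.

Finally, write $M=\int_0^{\|M\|_{\rm op}}M_t\,dt$, where $M_t$ is the spectral projection for $(t,\infty)$, and do the same for $M'$. Integrating $|\Phi(M_t,M'_{t'})|\le c\theta(\operatorname{tr}M_t+\operatorname{tr}M'_{t'})$ proves (b). □

### B.2 Geometry on the event of Lemma 8

Define the symmetric bilinear map $q=(q_0,\dots,q_m)$ by

$$q_0(X,Y)=\tfrac{\sqrt\lambda}2(XY^T+YX^T),\qquad q_k(X,Y)=\tfrac1{2s}(XG_kY^T+YG_kX^T).$$

Then $f_\lambda(X)=\|q(X,X)-q(E,E)\|^2$. Lemma 8(a), applied to $\mathcal T_1$, to $\mathcal T_2+\mathcal T_3$ and to $\mathcal T_3$, gives

$$\langle q(X,Y),q(E,E)\rangle=\frac{\langle X,E\rangle\langle Y,E\rangle+\operatorname{tr}(XE^TYE^T)}P+O(\lambda\|X\|\|Y\|), \tag{9}$$

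$$2\|q(X,E)\|^2=\frac{(P+1)\|X\|^2+\langle X,E\rangle^2+\|XE^T\|^2}P+O(\lambda\|X\|^2), \tag{10}$$

$$\sum_k\|XH_k^T\|^2\le3s^2\|X\|^2. \tag{11}$$

The implied constants are absolute.

**Lemma 9.** *For sufficiently small absolute $\eta$ and $\lambda_0$, every $\Delta$ with $\|\Delta\|\le\eta\sqrt P$ satisfies*

$$\langle\nabla f_\lambda(E+\Delta),\Delta\rangle\ge\tfrac34\|\Delta\|^2 .$$

*Proof.* Put $d=\|\Delta\|$, $\ell=2q(\Delta,E)$ and $Q=q(\Delta,\Delta)$. By (10), $d\le\|\ell\|\le3d$. Also

$$\langle\nabla f_\lambda(E+\Delta),\Delta\rangle=2\langle\ell+Q,\ell+2Q\rangle=4\|Q+\tfrac34\ell\|^2-\tfrac14\|\ell\|^2.$$

So it suffices to show $\|Q+\frac34\ell\|\ge\frac12\|\ell\|$. Suppose not. Then $\|Q\|\le4d$, and the base component gives $\lambda\|\Delta\Delta^T\|^2\le16d^2$.

Let $F$ project onto the left singular vectors of $\Delta$ with singular value above $1/\lambda$. Then

$$\lambda^{-2}\operatorname{tr}F\le\|F\Delta\|^2\le\lambda^2\|\Delta\Delta^T\|^2\le16\lambda d^2. \tag{12}$$

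Put $\Delta'=(I-F)\Delta$ and $M=\Delta'^T\Delta'$. Thus $\|M\|_{\rm op}\le\lambda^{-2}$ and $\operatorname{tr}M\le\min(d^2,P\lambda^{-2})$.

Let $\mathcal P$ be the orthogonal projection on tuples that sets component $0$ to zero and replaces every other component $Y$ by $(I-F)Y(I-F)$. By Lemma 8(b),

$$\|\mathcal PQ\|^2=s^{-2}\sum_k\operatorname{tr}(MG_kMG_k)\le 2d^4/P+c\lambda d^2\le(2\eta^2+c\lambda)d^2.$$

Next we show that $\mathcal P$ changes $\ell$ very little. For $k\ge1$,

$$sF\ell_k=(F\Delta)H_k^T+FH_k(F\Delta)^T+FH_k\Delta'^T.$$

By (11) and (12), the squared norms of the first two terms sum over $k$ to at most $c\lambda s^2d^2$. For the third term, use Lemma 8(b) with $M'=E^TFE$, followed by (12):

$$s^{-2}\sum_k\|FH_k\Delta'^T\|^2\le\tfrac2P\operatorname{tr}F\operatorname{tr}M+c\theta(\lambda^{-2}\operatorname{tr}F+d^2)\le c\lambda d^2.$$

Since $\|\ell_0\|^2\le4\lambda d^2$, we get

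$$\|\ell-\mathcal P\ell\|^2\le\|\ell_0\|^2+2\sum_{k\ge1}\|F\ell_k\|^2\le c\lambda d^2.$$

Therefore

$$\tfrac12\|\ell\|>\|\mathcal P(Q+\tfrac34\ell)\|\ge\tfrac34\|\ell\|-c(\eta+\sqrt\lambda)d.$$

This contradicts $\|\ell\|\ge d$ once $c(\eta+\sqrt{\lambda_0})\le1/4$. □

**Lemma 10.** *Fix $\eta$ as in Lemma 9. If $\lambda_0$ is small enough, every critical point $X$ of $f_\lambda$ with positive semidefinite Hessian is within $\eta\sqrt P$ of $E$ or $-E$.*

*Proof.* Put $\mathsf a=q(X,X)$, $\mathsf b=q(X,E)$ and $\mathsf e=q(E,E)$. Stationarity along $X$ and along $E$ gives

$$\|\mathsf a\|^2=\langle\mathsf a,\mathsf e\rangle,\qquad\langle\mathsf a,\mathsf b\rangle=\langle\mathsf b,\mathsf e\rangle. \tag{13}$$

The second-order condition along $Y$ is $2\|q(X,Y)\|^2+\langle\mathsf a-\mathsf e,q(Y,Y)\rangle\ge0$. Taking $Y=E-\alpha X$ and using (13), we obtain

$$2\|\mathsf b\|^2-4\alpha\langle\mathsf b,\mathsf e\rangle+(1+2\alpha^2)\langle\mathsf a,\mathsf e\rangle\ge\|\mathsf e\|^2\qquad(\alpha\in\mathbb R). \tag{14}$$

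Set $\nu=\|X\|^2/P$, $\mu=\langle X,E\rangle/P$ and $u=(2\mu^2+\nu)/3$. Then $\mu^2\le u\le\nu$, and

$$P\mu^2+\|XE^T\|^2/P\le(P+1)u.$$

For $P\ge2$ this follows from $\|XE^T\|^2\le P\nu$. For $P=1$ the left side equals $2\mu^2$. Hence (9) and (10) give

$$\begin{aligned}
\frac{\langle\mathsf a,\mathsf e\rangle}{P+1}&\le u+c\lambda\nu,&\frac{2\|\mathsf b\|^2}{P+1}&\le\nu+u+c\lambda\nu,\\
\frac{\langle\mathsf b,\mathsf e\rangle}{P+1}&=\mu+O(\lambda\sqrt\nu),&\frac{\|\mathsf e\|^2}{P+1}&=1+O(\lambda).
\end{aligned}\tag{15}$$

We also need a lower bound on $\|\mathsf a\|^2$. Obtain $M$ from $X^TX$ by setting its eigenvalues above $\lambda^{-2}$ to zero, and put $\nu'=\operatorname{tr}M/P$. The base component of $\mathsf a$ has squared norm at least $P(\nu-\nu')/\lambda$. The expression $\operatorname{tr}(MG_kM'G_k)$ is increasing in each positive semidefinite argument, and $\operatorname{tr}(M^2)\ge P\nu'^2$. So Lemma 8(b) gives

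$$\|\mathsf a\|^2\ge P(\nu-\nu')/\lambda+(P+1)\nu'^2-c\lambda P\nu.$$

Compare this with (13) and (15). We get first $\nu-\nu'\le c\lambda\nu$, and then $(1-c\lambda)\nu^2\le u+c\lambda\nu$. In particular $\nu\le2$. Together with (14), this proves

$$\nu^2\le u+c\lambda,\qquad\nu+2u-4\alpha\mu+2\alpha^2u\ge1-c\lambda(1+\alpha^2)\quad(\alpha\in\mathbb R). \tag{16}$$

Consider (16) with $\lambda=0$, on the compact set $\mu^2\le\nu\le2$. The first inequality gives $\nu^2\le u\le\nu\le1$. Taking $\alpha=0$ gives $\nu\ge1/3$. Taking $\alpha=\mu/u$ and using $2\mu^2=3u-\nu$ gives

$$\nu+2u+\nu/u-4\ge0.$$

The left side is convex in $u\in[\nu^2,\nu]$. Its endpoint values are $(\nu-1)(2\nu^2+3\nu-1)/\nu$ and $3(\nu-1)$, and both are negative for $1/3\le\nu<1$. Hence $\nu=u=\mu^2=1$.

System (16) does not involve the dimensions. By compactness, there is an absolute $\lambda_0$ such that all its solutions with $\lambda\le\lambda_0$ satisfy $\nu+1-2|\mu|\le\eta^2$. The left side equals $\min_\pm\|X\mp E\|^2/P$. □

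### Proof of Theorem 3

The function $f_\lambda$ is even. By Lemmas 9 and 10, its only critical points with positive semidefinite Hessian are $\pm E$.

The base term makes $f_\lambda$ coercive, so all trajectories are bounded. A bounded gradient trajectory of an analytic function converges to a critical point (Łojasiewicz, 1984). For a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to a fixed point with an eigenvalue of modulus above $1$ form a null set (Lee et al., 2019). Applying this to the time-one map of the flow proves part 1.

In the ball of radius $\eta\sqrt P$ about $E$, Lemma 9 gives $\frac d{dt}\|X_t-E\|^2\le-\frac32\|X_t-E\|^2$. The flow therefore stays in the ball and converges at the stated rate.

Finally, the symmetric map $s^{-2}\mathbb E\mathcal T_1$ has eigenvalue $1+1/P$ at $E$, and its eigenvalues on $E^\perp$ are at most $1/P$. By Lemma 8(a) and Davis–Kahan, the scaled top eigenvector of $\mathcal T_1$ is within $c\theta\sqrt P\le\eta\sqrt P$ of $\pm E$. □

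## C Proofs for §4.3: signs and gradient flow

We use the identity $(ZA)^\dagger=A^\dagger Z^{-1}$, valid for invertible $Z$ and for $A$ of full row rank. In particular, if $B=B(A)$ has rank $P$, then

$$dB(A)[-B^\dagger\xi A]=\xi\qquad\text{for all }\xi\in\mathbb R^{P\times C}. \tag{17}$$

### Proof of Proposition 4

Condition (5) gives $\Pi=B_\star A_\star$.

(1) Put $J=(A_\star-A_0)A_0^\dagger$. Then $\|J\|_{\rm op}<1$ and $B(A_0)=B_\star(I+J)$. Each row $b^T$ of $\Psi B_\star$ satisfies $b^T(I+J)b>0$, which proves the sign rule.

The matrix $Z=I+B_\star^\dagger B_\star J$ is invertible, with $\widehat A=ZA_0$ and $B_\star Z=B(A_0)$. Hence $B(\widehat A)=B(A_0)Z^{-1}=B_\star$. Moreover,

$$\widehat A-A_0=(B_\star^\dagger B_\star)(A_\star-A_0)(A_0^\dagger A_0),$$

and the outer factors are orthogonal projections.

(2) Suppose that $B(A)$ flips the row $b^T$ of $\Psi B_\star$, so that $b^TA_\star A^\dagger=-b^T$. Put $a=A^Tb$, $a_\star=A_\star^Tb$ and $a_0=A_0^Tb$, and rescale $b$ so that $\|a_0\|=1$. Multiplying the flip identity by $AA^Tb$ gives $\langle a+a_\star,a\rangle=0$.

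Both $a$ and $a_\star$ are within some $\tau<\sqrt3/2$ of $a_0$. With $t=\|a\|$, we therefore have

$$\langle a+a_\star,a\rangle\ge t^2+\tfrac12(1+t^2-\tau^2)-\tau t\ge\tfrac12-\tfrac23\tau^2>0,$$

a contradiction.

*Sharpness.* Take $P=C=1$ and $N=2$. For (1), let $A_0=\Pi=(1,0)$. The operators $A_\star=(\pm\epsilon,0)$ give identical data and opposite values of $B_\star$. Their distances from $A_0$ are $(1\mp\epsilon)\sigma_0$.

For (2), let $A_0=(2,2\sqrt2)$, $A_\star=\Pi=(-1,2\sqrt2)$ and $A=(1,0)$. Both distances equal $3=\frac{\sqrt3}2\sigma_0$, while $B_\star=1$ and $B(A)=-1$. □

### Proof of Corollary 5

(1) For $b\ne0$, both $A^Tb$ and $A_\star^Tb$ make an angle below $45^\circ$ with $A_0^Tb$. Thus $b^TA_\star A^Tb>0$, and $B(A)=B_\star A_\star A^T(AA^T)^{-1}$ has rank $P$.

By (17), the map $A\mapsto X$ is a submersion at this point. So $X$ is a critical point of $f_\lambda$ with positive semidefinite Hessian. Theorem 3 gives $B(A)=\pm B_\star$, and Proposition 4(2) fixes the sign.

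(2) Absorb the weights into the norm on tuples. Write $\mathcal L(B_\star+\Delta)=\|\Gamma\|^2$, where $\Gamma=L_{B_\star}\Delta+Q(\Delta)$ and $Q(\Delta)=(\Delta\Sigma_k\Delta^T)_k$. We claim that there is a linear splitting $\Delta=\Delta_1+\Delta_2$ such that, for small $\Delta$,

$$\Gamma=L_{B_\star}\Delta_1+Q(\Delta_1)+Q(\Delta_2),\qquad\|\Delta\|\le c\mathcal L^\kappa,\qquad\|\Delta_1\|\le c\|\Gamma\|. \tag{18}$$

If $L_{B_\star}$ is injective, take $\Delta_2=0$ and $\kappa=1/2$.

In the diagonal setting, take $\kappa=1/4$ and use whitened coordinates in which the solution is $[I,0]$. Let $\Delta_1$ keep the first $P$ columns of $\Delta$. Diagonality gives the identity in (18), and Theorem 2 gives the first inequality. The $(i,j)$ entry of the $k$-th linear term is $\gamma_{jk}\Delta_{ij}+\gamma_{ik}\Delta_{ji}$. The first $P$ profiles are distinct and have base coordinate $1$, so these entries all vanish only if $\Delta_1=0$. Hence $\|\Delta_1\|\le c(\|\Gamma\|+\|\Delta\|^2)\le c\|\Gamma\|$, which proves (18).

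Along $\xi=\Delta_1+\frac12\Delta_2$, the derivative of $\Gamma$ is $\Gamma+Q(\Delta_1)$. The derivative of $\mathcal L$ along $\xi$ is therefore at least $2\|\Gamma\|^2-c\|\Gamma\|^3\ge\mathcal L$. Since $\|\xi\|\le c\mathcal L^\kappa$, identity (17) gives

$$\|\nabla_A\mathcal L\|\ge\mathcal L^{1-\kappa}/c$$

on a closed ball around $A_\star$.

We finish with Łojasiewicz's length argument. While the flow is in this ball and $\mathcal L>0$, we have $-\frac d{dt}\mathcal L^\kappa\ge\|\dot A_t\|/c$. Its length is thus at most $c\mathcal L(B(A_0))^\kappa$. If $A_0$ is close enough to $A_\star$, the flow never leaves the ball, and it converges.

Finally, $\frac d{dt}\mathcal L\le-\mathcal L^{2-2\kappa}/c$. The loss therefore decays exponentially for $\kappa=1/2$ and as $O(t^{-2})$ for $\kappa=1/4$. The rates for $B(A_t)$ follow from (18). □

## D Hypothesis ledger

| Hypothesis | Used by | Role |
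|---|---|---|
| Positive definite base pair, attainable references | Theorems 1–3, Proposition 4, Corollary 5 | standing assumptions |
| $n>PC$ and generic data | Theorem 1(1) | the count is necessary for almost every $B_\star$ |
| Diagonal setting and (2) | Theorem 2, one case of Corollary 5(2) | (2) is necessary in that setting |
| Model (3), loss (4), $m\ge\lambda^{-6}C/P$ | Theorem 3, Corollary 5(1) | the order $C/P$ is optimal |
| Row inclusion (5), bounds on $A_\star-A_0$ | Proposition 4, Corollary 5(1) | the radii in Proposition 4 are sharp |
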